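# The Shipment Cost of Online Nash Equilibrium Seeking in Strongly Monotone Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for resource allocation games among coalitions can keep every iterate feasible, so that the iterates may be put into effect while the Nash equilibrium (NE) is still being sought. Each update is then a physical transfer. This paper asks how much must be shipped in total, relative to the cheapest direct transfer to the NE, when costs can be observed only at the allocation in force. We consider games with $n$ agents whose pseudo-gradient is Lipschitz and strongly monotone with known constants and condition number $\kappa$. Two always-feasible, linearly convergent algorithms are developed. The first has shipment ratio $O(\sqrt{\ln n\,\ln(n\kappa)})$ on arbitrary connected coalition networks. The second has ratio $O(\Delta\ln(2\kappa))$ on networks of diameter $\Delta$, however many agents there are. Conversely, for $2\le\kappa\le e^{\sqrt n}$, every convergent algorithm has worst-case ratio $\Omega(\sqrt{\ln\kappa\,\ln\min\{n,\kappa\}})$, even with randomization and unlimited communication. In this range the optimal ratio is thus determined up to a constant factor whenever $\kappa\ge n$ or $\Delta$ is bounded. By comparison, gradient play can have a ratio of order $\kappa$.

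**Index Terms.** Distributed resource allocation, multi-coalition game, online NE seeking, transport cost, lower bounds.

## I. Introduction

A classical way to allocate a resource over a multi-agent network is to let neighboring agents trade according to their marginal costs [2]–[4]. Such trades conserve the total, so every intermediate allocation is feasible and can be used at once.

Several groups may allocate their resources at the same time, with the decisions of one group affecting the costs of the others. Multi-coalition games model this mixture of cooperation and conflict [5]–[7]. Zhou, Wen, Lv, Yang and Chen [1] introduced such a game with one budget constraint per coalition. They gave distributed algorithms that converge linearly and satisfy all budgets at every iteration, and they pointed out that these can therefore run online.

Online execution has a cost that the convergence rate does not measure. Every update moves resource along the links of a coalition, and an update that is later undone is paid for twice. If the objective functions are known in closed form, the agents can compute first and move once. The reason to implement intermediate allocations is often that costs must be measured on the running system [8]. In that situation the coalitions have to move in order to learn. We ask how much more they must ship than a planner who knows the NE in advance.

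Existing results on the movement of algorithms fall into three groups. The first concerns particular methods in the Euclidean norm. The relative path length of gradient flow is $O(\sqrt\kappa)$ for strongly convex minimization and $O(\sqrt{\ln\kappa})$ for quadratics [9], and weighted square summability of the steps is known for an accelerated monotone dynamics [10]. The second concerns continuous-time best responses in monotone games. On a bounded set they have bounded speed and an exponentially decaying gap [11], which gives a length bound proportional to the diameter of the set and to the logarithm of the inverse accuracy. The third concerns the chasing of nested convex sets, where the optimal competitive ratios are polynomial in the dimension [12]; see [13], [14] for recent developments. To our knowledge, none of these determines the transport cost of finding an equilibrium, even for one coalition.

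Our contributions are as follows, for Lipschitz and strongly monotone games observed only at the implemented allocation.

(i) On every network with connected coalitions, the NE can be approached linearly while shipping $O(\sqrt{\ln n\,\ln(n\kappa)})$ times the direct cost (Theorem 1). Convex capacity constraints are allowed.

(ii) With budget constraints only and coalition diameters at most $\Delta$, the ratio $O(\Delta\ln(2\kappa))$ is achievable (Theorem 2). There is no other dependence on $n$, although $\kappa$ is Euclidean and shipment is an $\ell_1$ quantity.

(iii) For $2\le\kappa\le e^{\sqrt n}$ we prove a lower bound for all algorithms (Theorem 3). It matches the better of the two upper bounds if $\kappa\ge n$ or $\Delta$ is bounded. It holds already for two equally large coalitions with internally separable costs. On paths the ratio is unbounded even for $\kappa=3$, so the diameter cannot be deleted from (ii) (Theorem 4).

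Section II states the problem. Sections III and IV present the two algorithms, and Section V proves the lower bounds. Section VI gives two examples, and Section VII concludes.

**Notations.** The $\ell_p$ norm is $\|\cdot\|_p$, the dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $\mathbf 1$ is the all-ones vector. Constants hidden in asymptotic notation are absolute unless stated otherwise.

## II. Problem Statement

### A. Game Formulation

We use the model of [1]. Coalition $i\in\{1,\dots,N\}$ consists of agents $ij$, $j=1,\dots,n_i$, where $n_i\ge2$ and $n=\sum_i n_i$. Agent $ij$ holds an amount $x_{ij}\in\mathbb R$. Coalition $i$ solves

$$
\min_{x_i\in\Omega_i} f_i(x_i,x_{-i}),\qquad f_i=\sum_{j=1}^{n_i}f_{ij},\qquad \Omega_i=\{x_i:\mathbf 1^Tx_i=R_i\}. \tag{1}
$$

In the *general case*, $f_{ij}$ may depend on all of $x$. In the *special case*, it depends only on $x_{ij}$ and $x_{-i}$. Put $\Omega=\prod_i\Omega_i$, and let $\mathcal P=(\partial f_i/\partial x_i)_{i=1}^N$ be the pseudo-gradient.

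**Assumption 1.** $\|\mathcal P(x)-\mathcal P(x')\|_2\le l\|x-x'\|_2$ for all $x,x'$.

**Assumption 2.** $\langle\mathcal P(x)-\mathcal P(x'),x-x'\rangle\ge\mu\|x-x'\|_2^2$ for all $x,x'$, where $\mu>0$.

Let $\kappa=l/\mu$. Under these assumptions there is a unique NE $x^*\in\Omega$. It is characterized by $\langle\mathcal P(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$. Consequently,

$$
\langle\mathcal P(x),x-x^*\rangle\ge\mu\|x-x^*\|_2^2,\qquad x\in\Omega. \tag{2}
$$

### B. Network Topology and the Shipment Norm

Coalition $i$ moves its resource along the edges of an undirected simple graph $\mathcal G_i$ on its agents. Write $\mathcal G=(\mathcal G_1,\dots,\mathcal G_N)$.

**Assumption 3.** Every $\mathcal G_i$ is connected, and the agents can exchange messages over a connected communication graph.

Let $M$ be the total number of edges of the $\mathcal G_i$, let $B\in\mathbb R^{n\times M}$ be their oriented incidence matrix, and let $\Delta$ be their largest diameter. Moving one unit across one edge costs one. The least cost of a budget-preserving change $d$ is

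$$
\|d\|_{\mathcal G}=\min\{\|y\|_1:By=d\},\qquad\text{and}\qquad \tfrac12\|d\|_1\le\|d\|_{\mathcal G}\le\tfrac{\Delta}{2}\|d\|_1. \tag{3}
$$

For complete graphs, $\|d\|_{\mathcal G}$ is simply the amount of resource that changes hands.

### C. Design Objective

An *online algorithm* knows $\mathcal G$, $l$, $\mu$ and an initial allocation $x(0)=x^0\in\Omega$. It implements allocations $x(1),x(2),\ldots\in\Omega$ and makes one observation at each $x(t)$. It must converge to $x^*$, almost surely if it is randomized.

Our algorithms observe only $\mathcal P(x(t))$. The lower bounds permit any *local* observation, meaning one that is the same for two games whose objective functions agree near $x(t)$. Function values and all existing derivatives are local.

**Definition 1.** The *shipment* and the *direct cost* are

$$
S=\sum_{t\ge0}\|x(t+1)-x(t)\|_{\mathcal G},\qquad D=\|x^*-x^0\|_{\mathcal G}.
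$$

The *ratio* of an algorithm is the supremum of $\mathbb E S/D$ over the games satisfying Assumptions 1 and 2 with $D>0$. The infimum of this ratio over online algorithms is denoted by $\mathcal R(\mathcal G,\kappa)$.

Clearly $\mathcal R\ge1$. Our objective is to determine its order of growth.

## III. Online NE Seeking on Arbitrary Networks

### A. Algorithm Design

Both algorithms are built on one averaging procedure. Its data are:

- a norm $\|\cdot\|$, a closed convex set $Y$, and a point $y_0\in Y$;
- a continuous function $\phi\ge0$ that is $1$-strongly convex for this norm, with $\phi(y_0)=0$;
- a monotone map $G$ on $Y$ with $\|G(y)-G(y')\|_*\le L\|y-y'\|$;
- integers $K,s\ge1$ and a number $0<\rho\le1/4$ with $\rho^s\le1/(32K)$.

Define

$$
Z(\theta)=\arg\min_{z\in Y}\{\langle\theta,z\rangle+\phi(z)\},\qquad A_k=\frac{\rho k}{2L},\qquad \gamma_k=\min\Big\{1,\frac2k\Big\}.
$$

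For $k=1,\dots,K$, set $y_k^0=y_{k-1}$, visit the points

$$
y_k^j=(1-\gamma_k)y_{k-1}+\gamma_kZ\big(A_kG(y_k^{j-1})\big),\qquad j=1,\dots,s, \tag{4}
$$

and put $y_k=y_k^s$. Every visited point lies in $Y$, and $G$ is evaluated only at the current point.

**Algorithm 1.** Let $q=\max\{2,\ln M\}$ and $p=q/(q-1)$. The algorithm runs in epochs. An epoch that starts at the allocation $\bar x$ executes (4) on edge flows $y\in\mathbb R^M$ and implements $x=\bar x+By$ at each visited point. It uses the norm $\|\cdot\|_p$ and

$$
\begin{gathered}
y_0=0,\qquad Y=\{y:\bar x+By\in\Omega\},\qquad G(y)=B^T\mathcal P(\bar x+By),\qquad \phi(y)=\tfrac{q-1}{2}\|y\|_p^2,\\
L=15l,\qquad \rho=\tfrac14,\qquad K=\lceil120\,qn\Delta^2\kappa\rceil,\qquad s=\lceil\log_4(32K)\rceil.
\end{gathered}
$$

The next epoch starts at $\bar x+By_K$.

**Remark 1.** With budget constraints only, $Y=\mathbb R^M$, $Z(0)=0$, and

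$$
Z(\theta)_e=-\frac{\operatorname{sgn}(\theta_e)\,|\theta_e|^{q-1}}{(q-1)\,\|\theta\|_q^{q-2}}\qquad(\theta\ne0).
$$

The entry $G_e$ is the difference of the marginal costs at the ends of edge $e$. Each edge thus needs this difference and one network-wide scalar, which can be summed over a spanning tree while the allocation is held fixed. In the special case each agent observes its own entry of $\mathcal P$. In the general case that entry is a sum within the coalition.

Procedure (4) is a form of smooth fictitious play with vanishing smoothing [15]. Its inner loop approximates an implicit step, as in the prox-method [16]. The Lyapunov function used below adapts that of Hofbauer and Sandholm [11].

### B. Convergence and Shipment Analysis

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 is feasible at every step, and each epoch at least halves $\|x-x^*\|_{\mathcal G}$. An epoch uses $O(n\Delta^2\kappa\ln n\,\ln(n\kappa))$ observations. The total shipment satisfies*

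$$
S\le62\sqrt{q\ln(eK)}\;D=O\big(\sqrt{\ln n\,\ln(n\kappa)}\big)\,D.
$$

*The same holds if each $\Omega_i$ is replaced by a known closed convex subset containing $x_i^0$.*

The proof rests on one inequality, which controls the final error and the steps together.

**Lemma 1.** *In procedure (4), let $d_k=(y_k-y_{k-1})/\gamma_k$ and $\Sigma=\sum_{k=1}^K\|d_k\|^2/k$. Then*

$$
A_K\langle G(y_K),y_K-u\rangle+\tfrac18\Sigma\le2\phi(u)\qquad\text{for all }u\in Y. \tag{5}
$$

*The path through all visited points has length at most $4\sqrt{\Sigma\ln(eK)}$ in the norm $\|\cdot\|$.*

Lemma 1 is proved in Appendix A.

**Proof of Theorem 1.** We first check the data of the procedure. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ [17]. Since $(p-1)(q-1)=1$, the function $\phi$ is $1$-strongly convex. Hölder's inequality gives

$$
\|y\|_p\le\|y\|_1\le M^{1/q}\|y\|_p\le e\|y\|_p.
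$$

Hence $\|By\|_2\le\sqrt2\|y\|_1\le\sqrt2e\|y\|_p$, and by duality $\|B^Tv\|_q\le\sqrt2e\|v\|_2$. So $G$ is Lipschitz with constant $2e^2l\le L$. It is monotone by Assumption 2. Feasibility follows from the definition of $Y$.

Consider an epoch from $\bar x$ to $x^+=\bar x+By_K$, and put $\bar D=\|x^*-\bar x\|_{\mathcal G}$. Choose $u$ with $\bar x+Bu=x^*$ and $\|u\|_1=\bar D$. Then $u\in Y$ and $2\phi(u)\le q\bar D^2$. By (2) and (5),

$$
\mu A_K\|x^+-x^*\|_2^2+\tfrac18\Sigma\le q\bar D^2. \tag{6}
$$

We have $\mu A_K=K/(120\kappa)\ge qn\Delta^2$. Thus (3) and (6) give

$$
\|x^+-x^*\|_{\mathcal G}\le\tfrac12\Delta\sqrt n\,\|x^+-x^*\|_2\le\bar D/2.
$$

By (6) and Lemma 1, the epoch ships at most

$$
4e\sqrt{8q\bar D^2\ln(eK)}\le31\sqrt{q\ln(eK)}\;\bar D.
$$

Summing over the epochs proves the bound on $S$. The same estimate shows that the allocations inside the epochs also converge linearly. Only the closedness and convexity of $\Omega$ within the budget constraints were used, which proves the last assertion. ∎

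**Remark 2.** Strong monotonicity is needed only for the restarts. Suppose $\mathcal P$ is merely monotone and Lipschitz, and an NE exists. By Lemma 1, a single epoch of any length $K$ ships at most $31\sqrt{q\ln(eK)}\,D$. It ends at a point $x$ with $\langle\mathcal P(x),x-x'\rangle\le120\,lq\|x'-x^0\|_{\mathcal G}^2/K$ for all $x'\in\Omega$.

## IV. Online NE Seeking on Networks of Small Diameter

For fixed $\kappa$, the bound of Theorem 1 grows like $\ln n$. We now remove this growth when the diameter is bounded. The idea is to resolve the large entries of $x^*-x^0$ first, and to charge each phase only to the part of that vector which it resolves.

### A. Algorithm Design

Let $\Pi$ be the orthogonal projection that subtracts the mean within each coalition. A point $y\in\mathbb R^n$ is implemented as $x=x^0+\Pi y$. Since $\|\Pi y\|_1\le2\|y\|_1$, (3) gives

$$
\|\Pi y\|_{\mathcal G}\le\Delta\|y\|_1. \tag{7}
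$$

Define

$$
G(y)=\Pi\,\mathcal P(x^0+\Pi y)+\mu(y-\Pi y).
$$

The two terms act on orthogonal subspaces. Hence $G$ is $\mu$-strongly monotone and $l$-Lipschitz in the Euclidean norm. Its zero is $y^*=x^*-x^0$, and $\|y^*\|_1\le2D$.

For $0<r<\|v\|_2$, let $T_r(v)$ be the soft thresholding of $v$ at Euclidean distance $r$:

$$
T_r(v)_k=\operatorname{sgn}(v_k)\max\{|v_k|-\tau,0\},\qquad\text{where }\tau>0\text{ solves }\sum_k\min\{|v_k|,\tau\}^2=r^2.
$$

For $r\ge\|v\|_2$, put $T_r(v)=0$.

**Algorithm 2.** Stop if $G(0)=0$. Otherwise put

$$
r_j=(2\kappa)^{-j}\|G(0)\|_2/\mu,\qquad v_0=0,\qquad K=\lceil2^{21}\kappa^{10}\rceil.
$$

Phase $j=0,1,\dots$ moves to $c_j=T_{2r_j}(v_j)$. It then performs the following *trial* for $b=r_{j+1},2r_{j+1},4r_{j+1},\dots$ until one succeeds.

1. Run (4) from $y_0=c_j$ with the Euclidean norm, $Y=\{y:\|y-c_j\|_1\le b\}$, $\phi(y)=\frac12\|y-c_j\|_2^2$, $L=l$, $s=2$ and $\rho=(32K)^{-1/2}$.
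2. Observe $G(y_K)$ and return to $c_j$.
3. If $\|G(y_K)\|_2\le\mu r_{j+1}$, the trial succeeds and $v_{j+1}=y_K$.

### B. Convergence and Shipment Analysis

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 satisfies the budget constraints of (1) at every step and converges linearly to $x^*$. Each phase uses $O(\kappa^{10}\ln(n\kappa))$ observations, and*

$$
S=O\big(\Delta\ln(2\kappa)\big)\,D.
$$

The next lemma says that the $\ell_1$ error of a thresholded estimate is paid for by the mass of $y^*$ at the next scale. Its proof, given in Appendix B, uses the cone inequality of sparse recovery [18].

**Lemma 2.** *Let $\nu(r)=\|T_r(y^*)\|_1$ for $r>0$.*

*(a) If $r'\le r$, then $\|T_{r'}(y^*)-T_r(y^*)\|_1=\nu(r')-\nu(r)$.*

*(b) If $\|v-y^*\|_2\le r$, then $\|T_{2r}(v)-T_r(y^*)\|_1\le16\big(\nu(r/2)-\nu(r)\big)$.*

**Proof of Theorem 2.** Put $u_j=T_{r_j}(y^*)$. At the start of phase $j$ we have $\|G(v_j)\|_2\le\mu r_j$. Therefore $\|v_j-y^*\|_2\le r_j$ and $\|u_{j+3}-c_j\|_2\le4r_j$.

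We first show that a trial succeeds whenever $b\ge\|u_{j+3}-c_j\|_1$. Let $\varepsilon=\|y_K-y^*\|_2$. Apply (5) with $u=u_{j+3}\in Y$ to obtain

$$
\mu\varepsilon^2-l\varepsilon r_{j+3}\le\langle G(y_K),y_K-u_{j+3}\rangle\le16r_j^2/A_K.
$$

Here $\mu A_K=\sqrt{K/128}/\kappa\ge128\kappa^4$. Hence

$$
\varepsilon\le\kappa r_{j+3}+\frac{4r_j}{\sqrt{\mu A_K}}\le\Big(\frac14+\frac1{\sqrt2}\Big)\frac{r_{j+1}}{\kappa}\le\frac{r_{j+1}}\kappa .
$$

This gives $\|G(y_K)\|_2\le l\varepsilon\le\mu r_{j+1}$, as claimed.

The last radius tried in phase $j$ is thus at most $\max\{r_{j+1},2\|u_{j+3}-c_j\|_1\}\le8\sqrt n\,r_j$. So the phase has $O(\ln(n\kappa))$ trials, and all its points lie within Euclidean distance $O(\sqrt n\,r_j)$ of $y^*$. This proves the observation count and linear convergence.

We next bound the $\ell_1$ length of the path. Each of the two moves in step $k$ of a trial is $\gamma_k$ times a difference of two points of $Y$, so it has length at most $2b\gamma_k$. Including the return to $c_j$, a trial has length at most $9b\ln(eK)$. Because the radii double, the whole path has length at most

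$$
\sum_{j\ge0}\Big[18\ln(eK)\big(r_{j+1}+2\|u_{j+3}-c_j\|_1\big)+\|c_{j+1}-c_j\|_1\Big]. \tag{8}
$$

No initial move is needed, since $c_0=0$.

Let $a_j=\nu(r_{j+1})-\nu(r_j)\ge0$, so that $\sum_ja_j\le\|y^*\|_1$. Since $r_{j+1}\le r_j/2$, Lemma 2 gives $\|u_{j+1}-u_j\|_1=a_j$ and $\|c_j-u_j\|_1\le16a_j$. It follows that

$$
\sum_j\|u_{j+3}-c_j\|_1\le19\|y^*\|_1,\qquad \sum_j\|c_{j+1}-c_j\|_1\le33\|y^*\|_1.
$$

Also $\sum_jr_{j+1}=r_0/(2\kappa-1)\le\|G(0)\|_2/l\le\|y^*\|_1$. Thus (8) is at most $735\ln(eK)\|y^*\|_1$. By (7), $S\le1470\,\Delta\ln(eK)\,D$. ∎

## V. Lower Bounds for All Online Algorithms

### A. Main Results

In this section an algorithm may be centralized and randomized, and it may use arbitrary local observations.

**Theorem 3.** *There is an absolute constant $c>0$ such that, under Assumption 3 and for $2\le\kappa\le e^{\sqrt n}$,*

$$
\mathcal R(\mathcal G,\kappa)\ge c\sqrt{\ln\kappa\,\ln\min\{n,\kappa\}}.
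$$

*If $N=2$ and $n_1=n_2$, the bound holds for games of the special case.*

Theorems 1–3 together give the optimal ratio.

**Corollary 1.** *Let Assumption 3 hold and $2\le\kappa\le e^{\sqrt n}$. If $\kappa\ge n$, then on every network*

$$
\mathcal R(\mathcal G,\kappa)=\Theta\big(\sqrt{\ln n\,\ln\kappa}\big).
$$

*If $\kappa\le n$, then $\mathcal R(\mathcal G,\kappa)=\Theta(\ln\kappa)$, with constants depending only on $\Delta$.*

Some dependence on the topology is unavoidable in the second statement.

**Theorem 4.** *If $N=2$ and $\mathcal G_1,\mathcal G_2$ are paths of equal length, then $\mathcal R(\mathcal G,3)\ge c\sqrt{\ln n}$ for an absolute $c>0$. This holds for games of the special case.*

### B. Construction of the Hard Games

Both proofs hide a sequence of signs which can be learned only in order. Sign sequences of this kind underlie the lower bounds for chasing problems [12]–[14]. There an adversary reveals new constraints over time. Here the whole sequence has to be encoded in one fixed game with a prescribed condition number.

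We say that an object indexed by $\sigma$ *depends only on $\sigma_1,\dots,\sigma_k$ near a point* if all sign vectors with that prefix give the same object on a neighborhood of the point.

**Lemma 3.** *Let $J$ be even, and let a game be given for each $\sigma\in\{\pm1\}^J$. Let $\xi^1,\xi^2:\Omega\to\mathbb R^J$ be independent of $\sigma$ and satisfy $\|\xi^i(x)-\xi^i(x')\|_\infty\le\beta\|x-x'\|_{\mathcal G}$. Say that $x$ passes level $k$ if, for some $i\in\{1,2\}$, one has $\sigma_j\xi^i_j(x)\ge1/2$ for all $j\le k$. Suppose that:*

*(a) if $x$ does not pass level $k$, the objective functions near $x$ depend only on $\sigma_1,\dots,\sigma_k$;*

*(b) all feasible points sufficiently close to the NE pass level $J$.*

*Then every online algorithm has $\mathbb ES\ge J/(8\beta)$ for some $\sigma$.*

The second lemma allows many signs to be matched with one unit of resource. It is a version of a known property of random polytopes [19].

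**Lemma 4.** *There is an absolute constant $C_0>1$ with the following property. Let $a,b\ge1$ be integers, $J=ab$, $\delta=1/(2\sqrt b)$, and $m\ge C_0^aJ$. There is a matrix $H\in\{\pm1\}^{J\times m}$ such that for every $\sigma\in\{\pm1\}^J$, some $v_\sigma$ with $\|v_\sigma\|_1\le1$ satisfies $Hv_\sigma=\delta\sigma$.*

The third lemma encodes the signs in a smooth function, using local smoothing as in [20].

**Lemma 5.** *In the setting of Lemma 4, let $\xi(v)=Hv/\delta$ and $\mu_0=16^{-J}/(128mb)$. For each $\sigma$ there is a convex function $\psi_\sigma$ on $\mathbb R^m$, with $1$-Lipschitz gradient in the Euclidean norm, such that:*

*(a) if $\sigma_k\xi_k(v)<1/2$, then $\psi_\sigma$ near $v$ depends only on $\sigma_1,\dots,\sigma_k$;*

*(b) some $v^*$ satisfies $\nabla\psi_\sigma(v^*)=(1+\mu_0)v^*$, $\|v^*\|_1\le2$, and $\sigma_k\xi_k(v^*)>1/2$ for all $k$.*

Lemmas 3–5 are proved in Appendices C–E.

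**Proof of Theorem 3.** Put $n'=\min\{n,\kappa\}$. If $n'$ is below an absolute constant, then $\kappa\le e^{\sqrt n}$ implies that $\kappa$ is bounded, and $\mathcal R\ge1$ suffices. So assume that $n'$ is large.

*Parameters.* With $c_1=\min\{1/12,\,1/(4\ln C_0)\}$, set

$$
a=\lfloor c_1\ln n'\rfloor,\qquad b=2\Big\lfloor\frac{\ln\kappa}{12a}\Big\rfloor,\qquad J=ab,\qquad m=\lceil (n')^{1/4}J\rceil.
$$

Then $J$ is even, $\frac1{12}\ln\kappa\le J\le\frac16\ln\kappa$, and $m\ge C_0^aJ$. Since $\ln\kappa\le\sqrt n$ and $16^J\le\sqrt\kappa$, for large $n'$ we have

$$
m\le n/6,\qquad 3/\mu_0=384\,mb\,16^J\le\kappa. \tag{9}
$$

*Pairs of agents.* A connected graph on $n_i$ vertices has $\lfloor n_i/2\rfloor\ge n_i/3$ disjoint pairs of vertices at distance at most two. To see this, take a deepest leaf of a rooted spanning tree. Pair it with a sibling if it has one, and with its parent otherwise. Remove the pair and repeat on the remaining tree.

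Given $m$ such pairs, let $Q$ have one column for each pair, with entries $+1$ and $-1$ at its two agents and zeros elsewhere. Then

$$
Q^TQ=2I,\qquad \|Qv\|_{\mathcal G}\le2\|v\|_1,\qquad \|\tfrac12Q^Td\|_1\le\|d\|_{\mathcal G}. \tag{10}
$$

*The general case.* Choose $m$ pairs, each within a coalition. Put $v^1(x)=v^2(x)=\frac12Q^T(x-x^0)$ and

$$
f_{ij}(x)=\frac1{n_i}\Big[\frac{1+\mu_0}{2}\|x-x^0\|_2^2-2\psi_\sigma(v^1(x))\Big].
$$

Then $\mathcal P(x)=(1+\mu_0)(x-x^0)-Q\nabla\psi_\sigma(v^1(x))$. It vanishes at $x^*=x^0+Qv^*\in\Omega$.

*The special case.* For two equally large coalitions, choose $m$ pairs in each, with matrices $Q_1,Q_2$. Put $v^i(x)=\frac12Q_i^T(x_i-x_i^0)$ and

$$
f_{ij}(x)=\frac{1+\mu_0}{2}(x_{ij}-x_{ij}^0)^2-x_{ij}\big[Q_i\nabla\psi_\sigma(v^{3-i}(x))\big]_j.
$$

This depends only on $x_{ij}$ and on the other coalition. The pseudo-gradient vanishes at $x_i^*=x_i^0+Q_iv^*$, $i=1,2$.

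*The bound.* In both constructions, $\mathcal P(x)$ equals $(1+\mu_0)(x-x^0)$ minus a $1$-Lipschitz map. It is therefore $\mu_0$-strongly monotone and $3$-Lipschitz. By (9), multiplying all costs by $\mu/\mu_0$ gives Assumptions 1 and 2.

Take $\xi^i(x)=Hv^i(x)/\delta$. By (10) and Lemma 5, the hypotheses of Lemma 3 hold with $\beta=1/\delta$. Moreover $0<D\le4\|v^*\|_1\le8$. For some $\sigma$, then,

$$
\frac{\mathbb ES}{D}\ge\frac{J\delta}{64}=\frac{\sqrt{aJ}}{128}\ge c\sqrt{\ln n'\,\ln\kappa}.\qquad∎
$$

**Proof of Theorem 4.** We may assume that $n_1$ is large. Let $J$ be the largest even integer with $16^{J-1}<n_1$, and let $B_1$ be the incidence matrix of the consistently oriented path. For $k=1,\dots,J$, define flows

$$
y_k(h)=\sin\big(\pi\,16^{J-k}h/n_1\big),\qquad h=1,\dots,n_1-1.
$$

They are orthogonal, and $\|y_k\|_2^2=n_1/2$. They satisfy $B_1^TB_1y_k=\lambda_ky_k$, where $\lambda_k=4\sin^2(\pi16^{J-k}/(2n_1))$. Hence the vectors $u_k=B_1y_k$ are orthogonal. Since $\lambda_{k+1}/\lambda_k\le(\pi/32)^2$, we have $\sum_{k>j}\|u_k\|_2^2\le\|u_j\|_2^2/64$.

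Put $\xi_k(d)=\langle u_k,d\rangle/\|u_k\|_2^2$. For $d=B_1y$ this equals $2\langle y_k,y\rangle/n_1$, so $|\xi_k(d)|\le2\|y\|_1/n_1$. Let $\chi(t)=\min\{1,\max\{0,4t-2\}\}$, and define

$$
w_\sigma(d)=\sum_{k=1}^J\sigma_k\Big(\min_{j<k}\chi\big(\sigma_j\xi_j(d)\big)\Big)u_k,
$$

where the empty minimum is $1$. Orthogonality and Bessel's inequality give

$$
\|w_\sigma(d)-w_\sigma(d')\|_2^2\le16\sum_j\xi_j(d-d')^2\sum_{k>j}\|u_k\|_2^2\le\tfrac14\|d-d'\|_2^2.
$$

Consider the game

$$
f_{ij}(x)=\tfrac12(x_{ij}-x_{ij}^0)^2-x_{ij}\big[w_\sigma(x_{3-i}-x_{3-i}^0)\big]_j.
$$

Its pseudo-gradient is $\frac12$-strongly monotone and $\frac32$-Lipschitz. Its NE is $x_i^*=x_i^0+\sum_k\sigma_ku_k$. By the Cauchy–Schwarz inequality, $D\le2\|\sum_k\sigma_ky_k\|_1\le n_1\sqrt{2J}$.

If $\sigma_j\xi_j(d)<1/2$, all terms of $w_\sigma$ with $k>j$ vanish near $d$. So Lemma 3 applies with $\xi^i(x)=\xi(x_i-x_i^0)$ and $\beta=2/n_1$. For some $\sigma$ we obtain $\mathbb ES/D\ge\sqrt J/(16\sqrt2)$. ∎

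## VI. Illustrative Examples

Two examples that can be solved exactly put these bounds in context.

*Example 1 (No interaction).* Let Assumptions 1 and 2 hold, let the graphs $\mathcal G_i$ be complete, and let each $f_{ij}$ depend on $x_{ij}$ alone. Then the ratio $1$ is achievable for all $n$ and $\kappa$.

Fix a coalition and put $E=\|x_i-x_i^*\|_1$. Let $\lambda$ be its common marginal cost at the NE, and let $\omega$ be the difference between its largest and smallest current marginal costs. Some agent has a surplus of at least $E/(2n_i)$, so the largest marginal cost is at least $\lambda+\mu E/(2n_i)$. The agent attaining it has a surplus of at least $\mu E/(2n_il)$. Likewise, the agent with the smallest marginal cost has at least this deficit. Also $\mu E/n_i\le\omega\le lE$.

Transferring $\mu\omega/(2n_il^2)$ between these two agents therefore never overshoots, and it reduces $E$ geometrically. Thus $S=D$. Theorem 3 shows that interaction between two internally separable coalitions destroys this property.

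*Example 2 (Gradient play).* Take two coalitions of two agents, a feasible $x^*\neq x^0$, and $\omega=\sqrt{\kappa^2-1}$. Let

$$
\begin{aligned}
f_{1j}&=\tfrac12(x_{1j}-x_{1j}^*)^2+\omega x_{1j}(x_{2j}-x_{2j}^*),\\
f_{2j}&=\tfrac12(x_{2j}-x_{2j}^*)^2-\omega x_{2j}(x_{1j}-x_{1j}^*).
\end{aligned}
$$

With $d=x-x^*$, we have $\langle\mathcal P(x),d\rangle=\|d\|_2^2$ and $\|\mathcal P(x)\|_2=\kappa\|d\|_2$.

With exact state estimates, the special-case update of [1] is $x^+=x-\alpha(BB^T)^2\mathcal P(x)=x-4\alpha\mathcal P(x)$. Taking the inner product of $d^+$ with $d/\|d\|_2$ gives

$$
\|d^+\|_2\ge(1-4\alpha)\|d\|_2=\|d\|_2-\|x^+-x\|_2/\kappa.
$$

Any convergent run with positive step sizes thus has Euclidean length at least $\kappa\|x^0-x^*\|_2$. On this network $\|d\|_2/\sqrt2\le\|d\|_{\mathcal G}\le\|d\|_2$, so $S\ge\kappa D/\sqrt2$, however small the steps are. Algorithm 1 ships $O(\sqrt{\ln(2\kappa)})\,D$ on the same game.

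## VII. Conclusion

We have studied the total amount of resource that must be moved when the NE of a strongly monotone allocation game is sought from local observations. For $2\le\kappa\le e^{\sqrt n}$, the optimal ratio to the direct cost is of order $\sqrt{\ln\kappa\,\ln\min\{n,\kappa\}}$ whenever $\kappa\ge n$ or the coalitions have bounded diameter.

The exact order remains open for $\kappa<n$ on networks of large diameter, and we have not determined it for $\kappa>e^{\sqrt n}$. It would also be useful to attain the bound of Theorem 2 with a number of observations nearly linear in $\kappa$.

## Appendix

### A. Proof of Lemma 1

*The inner loop.* Strong convexity gives $\|Z(\theta)-Z(\theta')\|\le\|\theta-\theta'\|_*$. Since $\gamma_kA_kL\le\rho$, the lengths $\ell_j=\|y_k^j-y_k^{j-1}\|$ satisfy $\ell_{j+1}\le\rho\ell_j$. As $\rho\le1/4$, we get $\gamma_k\|d_k\|\ge\ell_1-\sum_{j\ge2}\ell_j\ge\frac23\ell_1$. Therefore

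$$
\sum_j\ell_j\le\tfrac43\ell_1\le2\gamma_k\|d_k\|\le4\|d_k\|/k.
$$

Summing over $k$ and applying the Cauchy–Schwarz inequality proves the length bound.

Put $g_k=G(y_k^{s-1})$, $z_k=Z(A_kg_k)$ and $e_k=g_k-G(y_k)$. Then $d_k=z_k-y_{k-1}$, and

$$
A_k\|e_k\|_*\le A_kL\ell_s\le\tfrac32\rho^s\|d_k\|. \tag{11}
$$

*The Lyapunov function.* Define

$$
U_k=\max_{u\in Y}\{A_k\langle g_k,y_k-u\rangle-\phi(u)\},\qquad V_k=U_k+\tfrac12\phi(y_k).
$$

The maximum is attained at $z_k$. Strong convexity also gives $\phi(y)\ge\frac12\|y-y_0\|^2$ on $Y$. Since $y_1=z_1$, we have $V_1=-\frac12\phi(y_1)\le-\frac14\|d_1\|^2$.

Let $k\ge2$ and $h_k=-\langle g_k,d_k\rangle$. Since $y_k-z_k=-(1-2/k)d_k$,

$$
U_k=(1-2/k)A_kh_k-\phi(z_k).
$$

Monotonicity gives $\langle G(y_k)-G(y_{k-1}),d_k\rangle\ge0$, so $-\langle g_{k-1},d_k\rangle\ge h_k+\langle e_k-e_{k-1},d_k\rangle$. Take $u=z_k$ in the definition of $U_{k-1}$. Using $A_{k-1}=(1-1/k)A_k$ and (11), we obtain

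$$
U_{k-1}\ge(1-1/k)A_kh_k-\phi(z_k)-\epsilon_k,\qquad \epsilon_k=\tfrac32\rho^s\big(\|d_k\|+\|d_{k-1}\|\big)\|d_k\|.
$$

Thus $U_k-U_{k-1}\le-A_kh_k/k+\epsilon_k$.

The point $z_k$ minimizes the $1$-strongly convex function $A_k\langle g_k,\cdot\rangle+\phi$ on $Y$. Comparing it with $y_{k-1}$, and then using the convexity of $\phi$, gives

$$
A_kh_k\ge\phi(z_k)-\phi(y_{k-1})+\tfrac12\|d_k\|^2\ge\tfrac k2\big(\phi(y_k)-\phi(y_{k-1})\big)+\tfrac12\|d_k\|^2.
$$

Hence $V_k-V_{k-1}\le-\|d_k\|^2/(2k)+\epsilon_k$. Since $\sum_k\epsilon_k\le3\rho^s\sum_k\|d_k\|^2\le3\rho^sK\Sigma$,

$$
V_K\le-\tfrac14\Sigma+3\rho^sK\Sigma. \tag{12}
$$

*The last iterate.* For $u\in Y$ we have $\|y_K-u\|^2\le4\phi(y_K)+4\phi(u)$. By (11) and Young's inequality,

$$
A_K|\langle e_K,y_K-u\rangle|\le\tfrac34\rho^sK\Sigma+3\rho^s\big(\phi(y_K)+\phi(u)\big).
$$

As $3\rho^s\le1/2$, the definition of $V_K$ yields

$$
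V_K\ge A_K\langle G(y_K),y_K-u\rangle-2\phi(u)-\tfrac34\rho^sK\Sigma.
$$

Combine this with (12) and $\frac{15}4\rho^sK\le\frac18$ to obtain (5). ∎

### B. Proof of Lemma 2

As $r$ decreases, each entry of $T_r(y^*)$ keeps its sign and does not decrease in absolute value. This proves (a).

For (b), consider any $y$ and $0<r<\|y\|_2$. Let $u=T_r(y)$ have threshold $\tau$, and put $w=y-u$. Then $\|w\|_2=r$, $\|w\|_\infty=\tau$ and $\langle w,u\rangle=\tau\|u\|_1$. For every $z$,

$$
\tau\|z\|_1\ge\langle w,z\rangle\ge\tau\|u\|_1+r^2-r\|z-y\|_2. \tag{13}
$$

In particular, $T_r(y)$ has the least $\ell_1$ norm among the points within distance $r$ of $y$. This is also true when $r\ge\|y\|_2$.

Now let $u=T_r(y^*)$ and $c=T_{2r}(v)$. Since $\|u-v\|_2\le2r$, we have $\|c\|_1\le\|u\|_1$ and $\|c-u\|_2\le4r$. If $u=0$, then $c=0$ and (b) holds.

Otherwise let $I$ be the support of $u$ and $\tau$ its threshold, so that $|I|\tau^2\le r^2$. From $\|c\|_1\le\|u\|_1$ we get $\|c_{I^c}\|_1\le\|(c-u)_I\|_1$. Therefore

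$$
\|c-u\|_1\le2\sqrt{|I|}\,\|c-u\|_2\le8r^2/\tau.
$$

Finally, (13) with $y=y^*$ and $z=T_{r/2}(y^*)$ gives $r^2/\tau\le2(\nu(r/2)-\nu(r))$. ∎

### C. Proof of Lemma 3

Draw $\sigma$ uniformly, and fix a random seed for which the algorithm converges on all $2^J$ games. Let $t_k$ be the first time at which the allocation passes level $k$, with $t_0=0$. These times are nondecreasing in $k$, and they are finite by (b).

Whether a point passes level $k$ depends only on $\sigma_1,\dots,\sigma_k$. By (a) and induction on time, two sign vectors with the same first $k$ entries produce the same allocations up to and including time $t_k$. So $x(t_k)$ is a function of $\sigma_1,\dots,\sigma_k$.

Let $k\le J-2$ be even. For each $i$, at most one of the four values of $(\sigma_{k+1},\sigma_{k+2})$ makes both $\sigma_{k+1}\xi^i_{k+1}$ and $\sigma_{k+2}\xi^i_{k+2}$ positive at $x(t_k)$. Hence, with probability at least $1/2$, each $i\in\{1,2\}$ has an index $j\in\{k+1,k+2\}$ with $\sigma_j\xi_j^i(x(t_k))\le0$.

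On this event, one of these two quantities rises to at least $1/2$ at time $t_{k+2}$. The shipment between $t_k$ and $t_{k+2}$ is then at least $1/(2\beta)$. Summing over the $J/2$ even values of $k$ gives an average shipment of at least $J/(8\beta)$. Averaging over the seed completes the proof. ∎

### D. Proof of Lemma 4

Let $h$ be uniform on $\{\pm1\}^J$, and split the coordinates into $a$ blocks of size $b$. Fix $u\in\mathbb R^J$ and a block $I$. The variable $X=\langle u_I,h_I\rangle$ is symmetric, with $\mathbb EX^2=\|u_I\|_2^2$ and $\mathbb EX^4\le3\|u_I\|_2^4$. The Paley–Zygmund inequality applied to $X^2$ gives

$$
\Pr\big(X\ge\|u_I\|_2/2\big)\ge3/32.
$$

Also $\|u_I\|_2/2\ge\delta\|u_I\|_1$. The blocks are independent, so the half-space $\{h:\langle u,h\rangle\ge\delta\|u\|_1\}$ has probability at least $\epsilon=(3/32)^a$.

We use the $\epsilon$-net theorem [21, Ch. 10]. For a probability measure on a finite set, a set system of VC dimension at most $d\ge2$, and $\epsilon\le1/2$, it provides $O(d\epsilon^{-1}\ln(1/\epsilon))$ points that meet every member of the system with measure at least $\epsilon$.

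Half-spaces in $\mathbb R^J$ have VC dimension $J+1$. So at most $C_0^aJ$ sign vectors meet all the half-spaces above, for an absolute $C_0$. Use them as the columns of $H$, with repetitions if necessary. Their convex hull has support function at least $\delta\|u\|_1$, and therefore contains $[-\delta,\delta]^J$. ∎

### E. Proof of Lemma 5

Put $\Lambda=\sqrt m/\delta=2\sqrt{mb}$ and $\eta=1/(8\Lambda^2)$, so that $\mu_0=16^{-J}\eta/4$. We have $\|\xi(z)\|_\infty\le\Lambda\|z\|_2$. Define

$$
\begin{aligned}
g_\sigma(z)&=\max\Big\{0,\ \|z\|_1-1,\ \|\xi(z)\|_\infty-2,\ \max_{1\le j\le J}16^{-j}\big(1-\sigma_j\xi_j(z)\big)\Big\},\\
\psi_\sigma(v)&=\max_z\big\{\langle v,z\rangle-\tfrac12\|z\|_2^2-\eta g_\sigma(z)\big\}.
\end{aligned}
$$

The function $g_\sigma$ is convex and $\Lambda$-Lipschitz. As the conjugate of a $1$-strongly convex function, $\psi_\sigma$ is convex with $1$-Lipschitz gradient. The maximizer is $z=\nabla\psi_\sigma(v)$, characterized by $v-z\in\eta\,\partial g_\sigma(z)$. In particular,

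$$
\|\xi(z)-\xi(v)\|_\infty\le\eta\Lambda^2=1/8. \tag{14}
$$

(a) Suppose $\sigma_k\xi_k(v)<1/2$, and let $W=\{z:\|\xi(z)-\xi(v)\|_\infty\le1/4\}$. On $W$, the term of $g_\sigma$ with index $k$ exceeds $16^{-k}/4$. A term with index $j>k$ is at most $16^{-k-1}(1+\|\xi(z)\|_\infty)$. This is at most $16^{-k}/4$ if $\|\xi(z)\|_\infty\le3$, and at most $\|\xi(z)\|_\infty-2$ otherwise.

Thus the terms with $j>k$ can be deleted on $W$, and $g_\sigma|_W$ depends only on $\sigma_1,\dots,\sigma_k$. If $\|\xi(v')-\xi(v)\|_\infty<1/8$, then by (14) the maximum defining $\psi_\sigma(v')$ may be restricted to $W$. This proves (a).

(b) Let $z^*$ minimize

$$
g_\sigma(z)+\frac{\mu_0}{2\eta(1+\mu_0)}\|z\|_2^2,
$$

and put $v^*=z^*/(1+\mu_0)$. The optimality condition is $v^*-z^*\in\eta\,\partial g_\sigma(z^*)$. Hence $\nabla\psi_\sigma(v^*)=z^*=(1+\mu_0)v^*$.

The vector $v_\sigma$ of Lemma 4 has $g_\sigma(v_\sigma)=0$ and $\|v_\sigma\|_2\le1$. Comparison with it gives $g_\sigma(z^*)\le\mu_0/(2\eta)=16^{-J}/8$. It follows that $\|z^*\|_1\le2$ and $\sigma_k\xi_k(z^*)\ge7/8$ for all $k$. Dividing by $1+\mu_0\le5/4$ proves (b). ∎
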